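\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rate}{\mathcal{R}}
\newcommand{\Hol}{\mathcal{H}}

\title{Optimal Halting Rates for Active Nearest Neighbor Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the query complexity of the Active Nearest Neighbor Regressor (ANNR) of Kravberg et al. This algorithm refines a Delaunay triangulation until every simplex, lifted to the graph of an unknown function, has volume below $\eps$. Its original guarantee states that it halts on Lipschitz functions and gives no rate. We prove that in dimension $m\ge2$ it halts on every bounded function and every convex domain, after a number of queries polynomial in $1/\eps$. When the domain is the convex hull of the initial dataset, the worst case over initial datasets and $\alpha$-H\"older functions is $\Theta(\eps^{-m/(m-1+\alpha)})$ queries, for each $0\le\alpha\le1$. For a Lipschitz function, the leading term is bounded in terms of the volume of the graph. In the plane, the number of queries is asymptotically between $1/2$ and $3/2$ times the area of the graph divided by $\eps$, and the mean absolute error decays at the minimax rate.
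\end{abstract}

\section{Introduction}

Active function approximation is useful when each evaluation of a function requires a costly simulation or experiment. A method for this task decides where to evaluate next and when to stop, and its cost is the number of evaluations it makes before stopping.

The ANNR of \citet{annr} takes both decisions geometrically. It lifts the Delaunay triangulation of the data to the graph of the function $f$ and queries the circumcenter of the simplex with the largest lifted volume. A circumcenter outside the domain is replaced by a point of the boundary. The algorithm stops when the largest lifted volume $s_t$ drops below a threshold $\eps$. The main theorem of that work (Proposition 4.2 there) states that $\liminf_t s_t=0$ if $f$ is Lipschitz. It bounds neither the number of queries nor the error, and it does not cover the characteristic functions on which the method was tested.

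We analyze the same algorithm, without modification. The main difficulty lies at the boundary. A circumcenter is far from all earlier datapoints, so circumcenters can be counted by packing balls. A boundary query can be arbitrarily close to an earlier datapoint, even if its simplex has a large lifted volume. Our approach is to intersect the empty circumball with a facet of the domain and to assign to the query a thin lens inside that section. After a local affine change of coordinates, lenses of the same scale are disjoint. It follows that boundary queries contribute only a lower-order term.

This paper contributes: \emph{(i)} a polynomial halting bound, together with $\lim_t s_t=0$, for all bounded functions and all convex domains; \emph{(ii)} matching upper and lower bounds for every H\"older class, under the initialization used by \citet{annr}; \emph{(iii)} bounds for individual functions, in terms of the volume of the graph and the size of the discontinuity set; \emph{(iv)} in the plane, a two-sided estimate for every Lipschitz function and an optimal error rate.

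\section{Related Work}

{\bf Delaunay Refinement.} Counting circumcenters by their separation goes back to the meshing algorithms of \citet{chew} and \citet{ruppert}, and we use that argument for circumcenters inside the domain. Size bounds in general dimension are given by \citet{sheehy} and \citet{msv}. These algorithms are driven by mesh quality and do not use the boundary rule of the ANNR. \citet{tinarrage} proves contraction rates for schemes that refine all Delaunay simplices at once, independently of any function. In three dimensions even well-separated points can have superlinearly many Delaunay simplices \citep{erickson}, which is an obstacle to extending our planar lower bound.

{\bf Function Approximation on Delaunay Triangulations.} The closest earlier result is the halting theorem of \citet{annr}. We know of no later strengthening of it. \citet{liuyin} study Delaunay interpolation from random samples. \citet{dk} prove finite termination of a piecewise linear fitting procedure that inserts points of large sampled error. The piecewise quadratic function in our planar argument is known in Delaunay-based optimization as the remoteness function \citep{bab}.

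{\bf Convex Geometry.} We borrow two devices from the approximation of convex bodies. Transferring boundary points along their normals to an enclosing sphere is due to \citet{dudley}. Our dyadic decomposition of a facet is an elementary version of the coverings by Macbeath regions in \citet{bl}.

\section{Method}

We recall the algorithm of \citet{annr} and fix notation. Let $m\ge2$, let $A\subseteq\mathbb{R}^m$ be convex and compact with non-empty interior, and let $f:A\to\mathbb{R}$ and $\lambda\ge0$. We write $\langle\cdot\rangle$ for the convex hull and $d(y,X)$ for the distance from $y$ to $X$. Balls $B(y,r)$ are open. A set is \emph{$r$-separated} if its distinct points are at distance at least $r$.

\subsection{Active Nearest Neighbor Regression}

\begin{defn}
A non-degenerate $m$-simplex $\sigma=\langle v_0,\dots,v_m\rangle$ with vertices in a finite set $P\subseteq A$ is \emph{Delaunay} for $P$ if its open circumball contains no point of $P$. Its \emph{lifting} $\hat\sigma\subseteq\mathbb{R}^{m+1}$ is the simplex with vertices $(v_i,\lambda f(v_i))$.
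\end{defn}

A \emph{Delaunay triangulation} of $P$ is a triangulation of $\langle P\rangle$ with vertex set $P$ by such simplices. General position is not assumed.

\subsection{Bounding the Query}

Let $b$ and $c$ be the barycenter and circumcenter of $\sigma$. The \emph{query} of $\sigma$ is $c$ if $c\in A$, and we then call it \emph{central}. Otherwise it is the point where the segment $[b,c]$ meets $\partial A$, and we call it a \emph{boundary} query.

\begin{defn}
A \emph{run} starts from a finite set $P_0\subseteq A$ that affinely spans $\mathbb{R}^m$. At each step $t\ge0$ it selects a Delaunay simplex $\sigma_t$ for $P_t$ and adds the query of $\sigma_t$ to obtain $P_{t+1}$. The \emph{score} of the step is $s_t=\Vol(\hat\sigma_t)$. The run is \emph{exact} if, for every $t$, we have $s_t\ge\Vol(\hat\sigma)$ for all $m$-simplices $\sigma$ of some Delaunay triangulation of $P_t$.
\end{defn}

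The ANNR performs an exact run. Its high-dimensional implementation maximizes over a random subset of the Delaunay simplices, and so performs a run that need not be exact. All our upper bounds on the number of queries hold for arbitrary runs.

We call the initialization \emph{standard} if $\langle P_0\rangle=A$. This means that $A$ is a polytope whose vertices belong to $P_0$, as in the implementation of \citet{annr}.

\subsection{Query Complexity}

We regard runs as infinite and set
\[
T(\eps)=\inf\{t: s_t<\eps\},\qquad N(\eps)=\#\{t: s_t\ge\eps\}.
\]
The algorithm halts at step $T(\eps)$, and $T(\eps)\le N(\eps)$. The scores need not be monotone, so a bound on $N$ is stronger than a bound on $T$.

For $0\le\alpha\le1$, let $\Hol^\alpha(L)$ be the class of functions with $|f(x)-f(y)|\le L|x-y|^\alpha$ for all $x\ne y$. Every bounded function belongs to some $\Hol^0(L)$. The rate associated with $\Hol^\alpha(L)$ is
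\begin{equation}\label{eq:rate}
\rate=\rate(\eps)=\frac1\eps+\Big(\frac{\lambda L}{\eps}\Big)^{\frac{m}{m-1+\alpha}}.
\end{equation}
Dilating $\mathbb{R}^{m+1}$ multiplies all scores by the same factor, so we assume $\operatorname{diam}A\le1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $m$.

\section{Theoretical Results}

This section states and discusses the results. Their proofs are collected in the Appendix.

\subsection{Halting Guarantees}

The first result removes all continuity assumptions and places no condition on the domain or the initialization.

\begin{thm}\label{thm:halt}
For every $f\in\Hol^\alpha(L)$, every run and every $\eps>0$,
\[
N(\eps)\lesssim\rate+\Big(\frac{1+\lambda L}{\eps}\Big)^{m-1}.
\]
If $m=2$, then $N(\eps)\lesssim\rate$. In particular, $\lim_{t\to\infty}s_t=0$ for every bounded $f$.
\end{thm}

Neither boundedness nor the condition $m\ge2$ can be dropped when $\lambda>0$. Each query is a new point and a vertex of the next triangulation. Assigning sufficiently large values one at a time therefore produces an unbounded $f$ and an exact run with $s_t\ge1$ for all $t$. If $m=1$, a characteristic function that is not constant on $P_0$ gives $s_t\ge\lambda$ throughout an exact run.

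Our proof is independent of the original one. That proof uses the assertion that, for Lipschitz $f$, a lower bound on $\Vol(\hat\sigma)$ implies one on $\Vol(\sigma)$. The assertion fails for flat simplices. Before rescaling, take $A=[-1,1]\times[0,2]$, $f(x)=|x_1|$ and the triangle with vertices $(\pm1,0)$ and $(0,h)$, where $h>0$ is small. Its area is $h$ and its lifted area is $\sqrt{h^2+\lambda^2}$. Its query is the origin, at distance $h$ from a vertex. Theorem~\ref{thm:halt} covers such steps and thus also confirms the original statement.

\subsection{Optimal Rates}

Under the standard initialization, \eqref{eq:rate} is the worst-case order of the number of queries in every dimension. This is our main result.

\begin{thm}\label{thm:main}
Let $A$ be a polytope whose boundary is triangulated into $J$ simplices of dimension $m-1$.
\begin{enumerate}
\item[(a)] For every $f\in\Hol^\alpha(L)$, every run with standard initialization and every $\eps>0$,
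\[
N(\eps)\lesssim\rate+J\,\rate^{\frac m{m+1}}\log^m(2+\rate).
\]
The two terms bound the central and the boundary queries respectively. Moreover, $N(\eps)\lesssim J\rate$.
\item[(b)] For every $K\ge1$ there is $\kappa=\kappa(A,K)>0$ with the following property. Whenever $\rate\ge1/\kappa$, there are $f\in\Hol^\alpha(L)$ and a standard initialization $P_0$ for which every exact run satisfies
\[
T(\eps)\ge\max\{\kappa\rate,\ K|P_0|\}.
\]
\end{enumerate}
\end{thm}

For fixed $\lambda L>0$, the rate ranges from $\eps^{-1}$ for Lipschitz functions to $\eps^{-m/(m-1)}$ for bounded ones. The upper bound is uniform in $P_0$. Part (b) shows that no better uniform bound exists, even if the initial points are required to be an arbitrarily small fixed fraction of the final dataset. The set $P_0$ in (b) depends on $\eps$. For a fixed $P_0$ we prove a matching lower bound only for Lipschitz functions in the plane (Theorem~\ref{thm:plane}).

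\subsection{Geometric Interpretation}

\citet{annr} motivate their score through the volume of the graph of $\lambda f$,
\[
\Vol(\Gamma_{\lambda f})=\int_A\sqrt{1+\lambda^2|\nabla f|^2}.
\]
This quantity also controls the cost of the algorithm. Let $\nu_m$ be the largest volume of a simplex inscribed in the unit sphere. Let $\Pi(l)$ be the largest size of a $1$-separated subset of a cube of side $l$, and let $\theta_m=\lim_{l\to\infty}\Pi(l)/l^m$. In the plane, $\nu_2=3\sqrt3/4$, and $\theta_2=2/\sqrt3$ by the optimality of the hexagonal packing \citep{ft}.

\begin{thm}\label{thm:area}
If $f$ is Lipschitz, every run with standard initialization satisfies
\[
\limsup_{\eps\to0}\ \eps N(\eps)\le\theta_m\nu_m\Vol(\Gamma_{\lambda f}).
\]
\end{thm}

Thus a steep region costs in proportion to the volume of the graph above it, and the Lipschitz constant does not enter the leading term. In the same spirit, a jump along a hypersurface is cheaper than the worst case for bounded functions.

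\begin{prop}\label{prop:jump}
Let $\Sigma\subseteq A$ be closed, with $\Vol\{y:d(y,\Sigma)\le\varrho\}=O(\varrho)$ as $\varrho\to0$. Let $f$ be bounded and $L$-Lipschitz on every segment in $A\setminus\Sigma$. Then every run with standard initialization satisfies $N(\eps)=O(\eps^{-1}\log^m(1/\eps))$ as $\eps\to0$. If $\Sigma\cap\partial A=\emptyset$ or $m=2$, then $N(\eps)=O(1/\eps)$.
\end{prop}

For example, the characteristic functions of the ellipse and of the six-dimensional ball tested by \citet{annr} require $O(1/\eps)$ queries.

\subsection{Approximation in the Plane}

Small simplex volumes do not by themselves imply that a dataset is dense, because simplices can be long and thin. In the plane we can rule out large holes in the datasets that the ANNR produces. Let $\widetilde f_t(y)$ be the value of $f$ at any point of $P_t$ nearest to $y$.

\begin{thm}\label{thm:plane}
Let $m=2$ and let $f$ be $L$-Lipschitz. Every exact run with standard initialization satisfies
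\[
\tfrac12\Vol(\Gamma_{\lambda f})\le\liminf_{\eps\to0}\eps T(\eps)\le\limsup_{\eps\to0}\eps T(\eps)\le\tfrac32\Vol(\Gamma_{\lambda f}).
\]
Moreover, there is $C=C(A,P_0,\lambda,L)$ such that for all $t\ge2$,
\[
\int_A|f-\widetilde f_t|\le\frac{C}{\sqrt t},\qquad \sup_A|f-\widetilde f_t|\le\frac{C\log t}{\sqrt t}.
\]
\end{thm}

The first error rate is optimal among deterministic methods, by a classical argument \citep{novak}. Let $X$ be the first $t$ points that a method evaluates when all answers are zero. It cannot distinguish the two functions $\pm L\,d(\cdot,X)$, and $d(\cdot,X)\ge\sqrt{\Vol(A)/(2\pi t)}$ on at least half of $A$.

\section{Conclusion and Future Work}

We have shown that the ANNR halts on every bounded function, and we have found its worst-case query complexity on each H\"older class under the standard initialization. In the plane, its cost on every Lipschitz function is determined up to a factor of three, and its mean absolute error has the optimal order.

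Two questions remain open. The first is whether $N(\eps)=O(\rate)$ holds for $m\ge3$ without the standard initialization. The second is whether the lower bound and the error estimates of Theorem~\ref{thm:plane} have analogues for $m\ge3$.

\begin{thebibliography}{99}

\bibitem[B\'ar\'any and Larman(1988)]{bl}
I.~B\'ar\'any and D.~G. Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika}, 35, 1988.

\bibitem[Beyhaghi et~al.(2019)]{bab}
P.~Beyhaghi, R.~Alimo, and T.~Bewley. A derivative-free optimization algorithm for the efficient minimization of functions obtained via statistical averaging. arXiv:1910.12393, 2019.

\bibitem[Chew(1993)]{chew}
L.~P. Chew. Guaranteed-quality mesh generation for curved surfaces. In \emph{Symposium on Computational Geometry}, 1993.

\bibitem[Dobrovoczki and Kis(2025)]{dk}
P.~Dobrovoczki and T.~Kis. Optimization techniques for modeling with piecewise-linear functions. arXiv:2503.10405, 2025.

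\bibitem[Dudley(1974)]{dudley}
R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory}, 10, 1974.

\bibitem[Erickson(2001)]{erickson}
J.~Erickson. Nice point sets can have nasty Delaunay triangulations. arXiv:cs/0103017, 2001.

\bibitem[Fejes~T\'oth(1953)]{ft}
L.~Fejes~T\'oth. \emph{Lagerungen in der Ebene, auf der Kugel und im Raum}. Springer, 1953.

\bibitem[Giusti(1984)]{giusti}
E.~Giusti. \emph{Minimal Surfaces and Functions of Bounded Variation}. Birkh\"auser, 1984.

\bibitem[John(1948)]{john}
F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}. Interscience, 1948.

\bibitem[Kravberg et~al.(2022)]{annr}
A.~Kravberg, G.~L. Marchetti, V.~Polianskii, A.~Varava, F.~T. Pokorny, and D.~Kragic. Active nearest neighbor regression through Delaunay refinement. In \emph{International Conference on Machine Learning}, PMLR 162:11650--11664, 2022. arXiv:2206.08061.

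\bibitem[Liu and Yin(2019)]{liuyin}
Y.~Liu and G.~Yin. Nonparametric functional approximation with Delaunay triangulation. arXiv:1906.00350, 2019.

\bibitem[Miller et~al.(2013)]{msv}
G.~L. Miller, D.~R. Sheehy, and A.~Velingker. A fast algorithm for well-spaced points and approximate Delaunay graphs. arXiv:1304.0524, 2013.

\bibitem[Novak(1988)]{novak}
E.~Novak. \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Lecture Notes in Mathematics 1349. Springer, 1988.

\bibitem[Ruppert(1995)]{ruppert}
J.~Ruppert. A Delaunay refinement algorithm for quality 2-dimensional mesh generation. \emph{Journal of Algorithms}, 18, 1995.

\bibitem[Sheehy(2012)]{sheehy}
D.~R. Sheehy. New bounds on the size of optimal meshes. \emph{Computer Graphics Forum}, 31(5), 2012.

\bibitem[Tinarrage(2026)]{tinarrage}
R.~Tinarrage. Sharp approximate Carath\'eodory theorem and application to iterated Delaunay refinement. arXiv:2606.25854, 2026.

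\end{thebibliography}

\appendix

\section{Proofs of Theoretical Results}

\subsection{The Geometry of One Step}

The \emph{power function} of a ball $B(c,R)$ is $\psi(y)=R^2-|y-c|^2$. It is concave, and positive exactly on the ball. For any convex combination $y=\sum_i\beta_iv_i$, expanding the squares gives
\begin{equation}\label{eq:power}
\psi(y)=\sum_i\beta_i\psi(v_i)+\sum_i\beta_i|v_i-y|^2.
\end{equation}

For a simplex $\sigma=\langle v_0,\dots,v_m\rangle\subseteq A$, we denote its barycenter by $b$, its circumball by $B(c,R)$, the power function of that ball by $\psi$, and its query by $x$. Let
\[
S=\frac1{m+1}\sum_i(v_i-b)(v_i-b)^\top
\]
have eigenvalues $a_1^2,\dots,a_m^2$, where $1\ge a_1\ge\dots\ge a_m>0$, and put
\[
w=\max\{a_1\cdots a_{m-1},\ a_1^m\}.
\]

\begin{lemm}\label{lem:simplex}
The following statements hold.
\begin{enumerate}
\item[(i)] If an affine function $\phi$ with gradient $z$ is non-negative on $\sigma$, then $\sqrt{z^\top Sz}\le\sqrt m\,\phi(b)$. Consequently, $b+v\in\sigma$ whenever $v^\top S^{-1}v\le1/m$.
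\item[(ii)] $R^2\ge\psi(x)\ge\psi(b)\ge a_1^2$, and $|x-b|\le R-|x-c|\le\psi(x)/R$.
\item[(iii)] If $f|_\sigma\in\Hol^\alpha(L)$, then $\Vol(\hat\sigma)\lesssim a_1\cdots a_{m-1}(a_1+\lambda La_1^\alpha)$.
\end{enumerate}
\end{lemm}

\begin{proof}
(i) The numbers $\phi(v_i)\ge0$ have mean $\phi(b)$, so their mean square is at most $(m+1)\phi(b)^2$. Their variance is $z^\top Sz$, which proves the inequality. If $v^\top S^{-1}v\le1/m$, Cauchy--Schwarz then gives $|z\cdot v|\le\phi(b)$. Hence all barycentric coordinates of $b+v$ are non-negative.

(ii) By \eqref{eq:power}, $\psi(b)=\operatorname{tr}S\ge a_1^2$. The remaining claims follow from $|x-b|+|x-c|=|b-c|\le R$ and $\psi(x)=(R-|x-c|)(R+|x-c|)$.

(iii) The ratio $\Vol(\sigma)/\sqrt{\det S}$ is invariant under affine maps, so $\Vol(\sigma)\asymp a_1\cdots a_m$. Let $z$ be the gradient of the affine interpolant of $f$ on $\sigma$. Then $z^\top Sz$ is the variance of the values $f(v_i)$. Since $\operatorname{diam}\sigma\lesssim a_1$, we get $a_m|z|\le\sqrt{z^\top Sz}\lesssim La_1^\alpha$. Now use $\Vol(\hat\sigma)=\Vol(\sigma)\sqrt{1+\lambda^2|z|^2}$.
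\end{proof}

Set $\Phi(\varrho)=\varrho^m+\lambda L\varrho^{m-1+\alpha}$, and from now on define $r>0$ by $\Phi(r)=\eps$. Both summands of $\Phi(r)$ are at most $\eps$, and one of them is at least $\eps/2$. Both exponents are at least $1$. Therefore
\begin{equation}\label{eq:r}
r^{-m}\asymp\rate,\qquad \Phi(k\varrho)\ge k\,\Phi(\varrho)\quad\text{for }k\ge1.
\end{equation}

\begin{lemm}\label{lem:score}
If $f|_\sigma\in\Hol^\alpha(L)$ and $\Vol(\hat\sigma)\ge\eps$, then
\[
1\ge a_1\gtrsim r,\qquad a_{m-1}\gtrsim\frac{\eps}{1+\lambda L}\gtrsim r^m,\qquad w\gtrsim r^{m^2/(m+1)}.
\]
In any run, the central queries of such simplices are separated by a distance $\gtrsim r$, and their number is $\lesssim\rate$.
\end{lemm}

\begin{proof}
Lemma~\ref{lem:simplex}(iii) gives $\Phi(r)\lesssim\Phi(a_1)$, so $r\lesssim a_1\le1$ by \eqref{eq:r}. It also gives $\eps\lesssim a_{m-1}(1+\lambda L)$. Since $r\lesssim1$, we have $\eps=\Phi(r)\gtrsim(1+\lambda L)r^m$. A third application yields
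\[
r^m+\lambda Lr^{m-1+\alpha}\lesssim w^{(m+1)/m}+\lambda Lw^{(m+\alpha)/m}.
\]
Depending on which term on the right is larger, $w\gtrsim r^{m^2/(m+1)}$ or $w\gtrsim r^{m(m-1+\alpha)/(m+\alpha)}$. The second exponent is at most the first and $r\lesssim1$, so the bound on $w$ holds in both cases.

A central query is at distance at least $R\ge a_1\gtrsim r$ from all earlier datapoints. A set of diameter at most $1$ contains $\lesssim r^{-m}$ points with this separation.
\end{proof}

\subsection{Halting on Convex Domains}

A boundary query can be close to an earlier datapoint. The next lemma shows that it cannot be close to an earlier boundary point with a similar normal.

\begin{lemm}\label{lem:normal}
Let $x$ be the boundary query of $\sigma$, and let $y\in\partial A$. Let $n$ and $n'$ be outer unit normals of $A$ at $x$ and $y$. If $|y-x|<a_{m-1}/(4\sqrt m)$ and $|n-n'|\le1/2$, then $y\in B(c,R)$.

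Consequently, for $0<\mu\le1$, every run has $\lesssim\mu^{-(m-1)}$ boundary queries with $a_{m-1}\ge\mu$.
\end{lemm}

\begin{proof}
Write $a=a_{m-1}$ and $\delta=R-|x-c|$. We may assume $\delta<a/(4\sqrt m)$, since otherwise $y\in B(x,\delta)\subseteq B(c,R)$. Let $u=(c-b)/|c-b|$. The affine functions
\[
p\mapsto n\cdot(x-p),\qquad p\mapsto R+u\cdot(p-c)
\]
are non-negative on $\sigma$. Their values at $b$ are at most $|x-b|\le\delta$ and $R-|b-c|\le\delta$ respectively. By Lemma~\ref{lem:simplex}(i), both $\sqrt{n^\top Sn}$ and $\sqrt{u^\top Su}$ are at most $a/4$.

Let $e$ be a unit eigenvector of $S$ for $a_m^2$, with $e\cdot u\ge0$. The components of $n$ and $u$ orthogonal to $e$ then have length at most $1/4$. Since $b$ is interior to $A$, we have $n\cdot(x-b)>0$ and hence $n\cdot u>0$. This forces $e\cdot n\ge\sqrt{15}/4$, and so $e\cdot n'>0$.

Write $y=b+v+he$ with $v\perp e$. Since $|y-b|\le|y-x|+\delta<a/(2\sqrt m)$, both $|v|$ and $|h|$ are less than $a/(2\sqrt m)$. Lemma~\ref{lem:simplex}(i) gives $b+2v\in\sigma$. Thus $b+v\in A$, and by concavity $\psi(b+v)\ge\psi(b)/2\ge a^2/2$. From $0\le n'\cdot(y-b-v)=h\,(n'\cdot e)$ we get $h\ge0$. Therefore
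\[
\psi(y)=\psi(b+v)+2h\,e\cdot(c-b)-h^2\ge\frac{a^2}2-\frac{a^2}{4m}>0.
\]

For the count, fix a sphere of radius $2$ centered in $A$. For each boundary query $x$ choose an outer unit normal $n$, and let $\xi=x+\tau n$ be the point where the normal ray meets the sphere. Then $\tau\ge1$. For two queries $x,x'$, convexity gives $(x-x')\cdot(\tau n-\tau'n')\ge0$, and so
\[
|\xi-\xi'|^2\ge|x-x'|^2+|\tau n-\tau'n'|^2\ge|x-x'|^2+|n-n'|^2.
\]
The earlier query is not in the circumball of the later step. By the first part, the points $\xi$ of the queries with $a_{m-1}\ge\mu$ are $\mu/(4\sqrt m)$-separated. The sphere contains $\lesssim\mu^{-(m-1)}$ such points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:halt}]
Assume $N(\eps)>0$. Lemma~\ref{lem:score} bounds the number of central queries with score at least $\eps$. It also lets us apply Lemma~\ref{lem:normal} with $\mu\asymp\eps/(1+\lambda L)$, which gives the second term. If $m=2$, then $a_{m-1}=a_1$, so we can take $\mu\asymp r$. The number of boundary queries is then $\lesssim r^{-1}\lesssim r^{-2}\asymp\rate$. Finally, $s_t\to0$ because $N(\eps)$ is finite for every $\eps$.
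\end{proof}

\subsection{Optimal Rates on Polytopes}

For the sharp bound we pack lenses instead of balls.

\begin{lemm}\label{lem:lens}
Let $0<\omega\le1$. For $1\le j\le k$, let $B_j=B(c_j,R_j)\subseteq\mathbb{R}^{m-1}$ have power function $\psi_j$, and let $y_j\in B_j$. Suppose that $|y_j|\le C_0$ and $R_j\le C_0$, that $y_i\notin B_j$ for $i<j$, and that
\[
\psi_j(y_j)^{m/2}\ge\omega R_j.
\]
Then $k\le C\omega^{-1}\log(2/\omega)$, where $C$ depends only on $m$ and $C_0$.
\end{lemm}

\begin{proof}
Since $\psi_j\le R_j^2$, we have $R_j\ge\omega^{1/(m-1)}\ge\omega$. The radii thus fall into $O(\log(2/\omega))$ ranges of the form $[2\varrho,4\varrho)$. Fix one range, and for its indices define
\[
E_j=B(y_j,\varrho)\cap B(c_j,R_j-\varrho).
\]
If $i<j$, then $|y_i-c_j|\ge R_j$, so $B(y_i,\varrho)$ misses $B(c_j,R_j-\varrho)$. The sets $E_j$ are therefore disjoint, and they lie in $B(0,2C_0)$. It suffices to show that each has volume $\gtrsim\omega$.

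Put $q=\psi_j(y_j)$ and $\gamma=q/(8R_j)$. Then $4\gamma\le R_j/2<2\varrho$ and $|y_j-c_j|\le R_j-4\gamma$. Hence there is a point $c'$ with $|c'-c_j|\le R_j-2\varrho$ and $|c'-y_j|\le2\varrho-4\gamma$. In particular,
\[
E_j\supseteq B(y_j,\varrho)\cap B(c',\varrho).
\]
Consider the open cylinder centered at $(y_j+c')/2$, with axis through $y_j$ and $c'$, half-height $\gamma$ and radius $\sqrt{\gamma\varrho}$. It lies in both balls, because $(\varrho-\gamma)^2+\gamma\varrho\le\varrho^2$. Its volume is
\[
\asymp\gamma(\gamma\varrho)^{(m-2)/2}\asymp q^{m/2}/R_j\ge\omega.\qedhere
\]
\end{proof}

The section of a circumball by the hyperplane of a facet can have a very large radius, so this lemma does not apply directly. The standard initialization allows us to bound the radii by a change of coordinates.

\begin{lemm}\label{lem:facet}
Let $A$ and $J$ be as in Theorem~\ref{thm:main}, and let $0<\mu,\omega\le1$. In a run with standard initialization, the number of boundary queries with $a_{m-1}\ge\mu$ and $w\ge\omega$ is
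\[
\lesssim\frac J\omega\log^m\frac2{\mu\omega}.
\]
\end{lemm}

\begin{proof}
Fix one of the $J$ boundary simplices $\Delta$, with hyperplane $H$ and outer unit normal $n$. We count the queries $x\in\Delta$ that satisfy the hypotheses. For such a query, $c-x$ is a positive multiple of $x-b$. Hence $c-x=z+\zeta n$ with $z\perp n$ and $\zeta>0$. With $q=\psi(x)$ we have
\begin{equation}\label{eq:section}
\psi(y)=q+2z\cdot(y-x)-|y-x|^2\qquad\text{for }y\in H.
\end{equation}
Thus $B(c,R)\cap H$ is a ball with center $x+z$ and radius $R'=\sqrt{q+|z|^2}\le R$.

\emph{Step 1: bounding two axes of the simplex.} We claim that
\begin{equation}\label{eq:thin}
a_{m-1}\lesssim q/R'.
\end{equation}
If $z=0$, this follows from $q/R'=\sqrt q\ge a_1$. Otherwise let $u=z/|z|$. The hyperplane $H$ separates $\sigma$ from $c$, so projecting a point of $\sigma$ orthogonally to $H$ does not increase its distance to $c$. The projection of $\sigma$ therefore lies within distance $R'$ of $x+z$. It follows that
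\[
\phi_1(p)=R'+u\cdot(p-x-z)\qquad\text{and}\qquad\phi_2(p)=n\cdot(x-p)
\]
are non-negative on $\sigma$. Since $u\cdot(b-x)\le0$, we have $\phi_1(b)\le R'-|z|\le q/R'$. By Lemma~\ref{lem:simplex}(ii), $\phi_2(b)\le|x-b|\le q/R'$. The vectors $u,n$ are orthonormal, so Lemma~\ref{lem:simplex}(i) gives
\[
a_{m-1}^2+a_m^2\le u^\top Su+n^\top Sn\le2m\,(q/R')^2.
\]
This proves \eqref{eq:thin}. Combining it with $a_i\le\sqrt q$, we obtain $a_1\cdots a_{m-1}\lesssim q^{m/2}/R'$ and $a_1^m\le q^{m/2}$. Hence
\begin{equation}\label{eq:q}
q^{m/2}\gtrsim\omega\min\{R',1\}.
\end{equation}

\emph{Step 2: decomposing $\Delta$ into cells.} Every point of $A$ is a convex combination of points of $P_0$, at which $\psi\le0$. By \eqref{eq:power}, $\psi\le1$ on $A$. With \eqref{eq:section} and \eqref{eq:thin}, this gives
\begin{equation}\label{eq:oneside}
q\le1,\qquad|z|\lesssim1/\mu,\qquad z\cdot(y-x)\le1\quad\text{for }y\in\Delta.
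\end{equation}
Let $\beta_1,\dots,\beta_m$ be the barycentric coordinates on $H$ with respect to $\Delta$. Cover $\Delta$ by the cells
\[
Z=\{y\in\Delta:\ 2^{k_i}\mu\le\beta_i(y)+\mu\le2^{k_i+1}\mu\ \text{ for all }i\},
\]
indexed by non-negative integers $k_1,\dots,k_m$. For a non-empty cell, each $k_i$ is at most $\log_2(2/\mu)$. At any of its points some coordinate is at least $1/m$, which confines the corresponding $k_i$ to $\lesssim1$ values. So there are $\lesssim\log^{m-1}(2/\mu)$ non-empty cells.

Suppose that the query $x$ and a point $y$ lie in the same cell $Z$. Then $\beta_i(2x-y)\ge-\mu$ for all $i$. These inequalities define the dilation of $\Delta$ by the factor $1+m\mu$ about its barycenter, so $2x-y$ is within distance $m\mu$ of $\Delta$. By \eqref{eq:oneside}, $z\cdot(x-y)\le1+m\mu|z|\lesssim1$. We have thus obtained the two-sided bound
\begin{equation}\label{eq:twoside}
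|z\cdot(y-x)|\lesssim1\qquad\text{for }y\in Z.
\end{equation}

\emph{Step 3: counting in one cell.} Fix a non-empty cell $Z$. Let $\mathbb B$ be the closed unit ball of $n^\perp$, and let $D=\langle(Z-Z)\cup\mu\mathbb B\rangle$. This is an origin-symmetric convex body contained in $\mathbb B$. By the theorem of \citet{john}, there is an invertible linear map $\Lambda$ of $n^\perp$ with
\[
\Lambda\mathbb B\subseteq D\subseteq\sqrt{m-1}\,\Lambda\mathbb B.
\]
In particular $\|\Lambda\|\le1$. Fix $y_*\in Z$ and write $\tilde y=\Lambda^{-1}(y-y_*)$, so that $|\tilde y|\le\sqrt m$ for $y\in Z$. These coordinates depend only on the cell.

For each query $x\in Z$ put $\tilde z=\Lambda^\top z$. Then $|\tilde z|\le|z|$. By \eqref{eq:oneside} and \eqref{eq:twoside}, $|z\cdot v|\lesssim1$ for all $v\in D$, so also $|\tilde z|\lesssim1$. Equation \eqref{eq:section} and $\|\Lambda\|\le1$ give
\[
\psi(y)\ge q+2\tilde z\cdot(\tilde y-\tilde x)-|\tilde y-\tilde x|^2\qquad\text{for }y\in H.
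\]
The right side, as a function of $\tilde y$, is the power function of a ball of radius
\[
\tilde R=\sqrt{q+|\tilde z|^2}\lesssim\min\{R',1\}.
\]
It equals $q$ at $\tilde x$, and it is non-positive at the image of every earlier query in $Z$. By \eqref{eq:q}, $q^{m/2}\gtrsim\omega\tilde R$. Lemma~\ref{lem:lens} now shows that $Z$ contains $\lesssim\omega^{-1}\log(2/\omega)$ of the queries. Summing over the cells and over $\Delta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Assume $N(\eps)>0$. By Lemma~\ref{lem:score} and \eqref{eq:r}, $\rate\gtrsim1$ and there are $\lesssim\rate$ central queries with score at least $\eps$. For the boundary queries, Lemma~\ref{lem:score} lets us apply Lemma~\ref{lem:facet} with
\[
\mu\asymp r^m\asymp\rate^{-1},\qquad\omega\asymp r^{m^2/(m+1)}\asymp\rate^{-m/(m+1)}.
\]
This gives the second term, which is $\lesssim J\rate$ because $\rate\gtrsim1$.
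\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
After a translation, $A$ contains a cube $[0,l_0]^m$. Let $M\ge1$ be an integer, to be chosen in terms of $A$ and $K$. Set
\[
l=4M^{m+1}r,\qquad k=\lfloor l_0/l\rfloor.
\]
By \eqref{eq:r}, $\Phi(l)\ge4M^{m+1}\eps$, and $k\ge4$ once $\rate$ is large enough in terms of $A$ and $M$. Let $P_0$ consist of the vertices of $A$ and the grid of spacing $l/(8m)$ in $[0,kl]^m$. Then $|P_0|\le C_Ak^m$ for a constant $C_A\ge1$ depending only on $A$. Define
\[
f(y)=Ll^{\alpha-1}\,d(y_1,2l\mathbb Z).
\]
Since $|f(y)-f(y')|\le Ll^{\alpha-1}\min\{|y-y'|,l\}$, we have $f\in\Hol^\alpha(L)$.

Consider an exact run and put $P=P_{T(\eps)}$. This set has a Delaunay triangulation in which all lifted volumes are below $\eps$. Let $F$ be the corresponding piecewise affine interpolant of $f$. Divide $[0,kl]^m$ into cubes of side $l$. Let $Q$ be one of the $(k-2)^m$ cubes whose concentric triple $3Q$ lies in $[0,kl]^m$.

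Every simplex that meets $Q$ has circumradius at most $l/8$. Otherwise its circumball would contain a ball of radius $l/8$ whose closure meets $Q$, and such a ball contains a grid point. These simplices therefore have diameter at most $l/4$. Their vertices lie in $3Q$, and $|F-f|\le Ll^\alpha/4$ on $Q$.

Along each segment that crosses $Q$ in the first coordinate direction, $f$ changes by $Ll^\alpha$, so $F$ changes by at least $Ll^\alpha/2$. Hence
\[
\int_Q\sqrt{1+\lambda^2|\nabla F|^2}\ge\max\Big\{l^m,\ \frac{\lambda Ll^{m-1+\alpha}}2\Big\}\ge\frac{\Phi(l)}3\ge M^{m+1}\eps.
\]
At least $M^{m+1}$ simplices must then meet $Q$. Each is determined by $m+1$ points of $P\cap3Q$, so $|P\cap3Q|\ge M$. A point lies in at most $4^m$ of the cubes $3Q$, which gives
\[
|P|\ge M(k-2)^m/4^m\ge M(k/8)^m.
\]
Choose $M\ge8^m(K+1)C_A$. Then $T(\eps)=|P|-|P_0|\ge KC_Ak^m\ge K|P_0|$. Finally, $k^m\ge(l_0/2l)^m\ge\kappa\rate$ for a suitable $\kappa=\kappa(A,K)$, by \eqref{eq:r}.
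\end{proof}

\subsection{Bounds for Individual Functions}

\begin{proof}[Proof of Theorem~\ref{thm:area}]
By Theorem~\ref{thm:main}(a), there are $o(1/\eps)$ boundary queries with score at least $\eps$. Let $X_\eps$ be the set of central queries with score at least $\eps$, and put $h=\eps^{1/m}$. Fix $k\ge1$, and let $n_\eps(y)$ be the number of points of $X_\eps$ in the axis-parallel cube of side $kh$ centered at $y$. Then
\[
\int_{\mathbb{R}^m}n_\eps=k^m\eps\,|X_\eps|.
\]
By Lemma~\ref{lem:score}, $X_\eps$ is separated by a fixed multiple of $h$. So the functions $n_\eps$ are uniformly bounded, and they vanish outside an $O(h)$-neighborhood of $A$.

By Rademacher's theorem, almost every $y\in A$ is an interior point at which $f$ is differentiable. Fix such a point and put $j(y)=\sqrt{1+\lambda^2|\nabla f(y)|^2}$. We claim that, uniformly over the queries counted by $n_\eps(y)$,
\begin{equation}\label{eq:local}
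R\ge(1-o(1))\,h\,(\nu_mj(y))^{-1/m}\qquad\text{as }\eps\to0.
\end{equation}
This is immediate if $R>h\nu_m^{-1/m}$. Otherwise the vertices of the simplex are within $O(h)$ of $y$. Translate $(y,\lambda f(y))$ to the origin and dilate by $1/h$. The lifted vertices then lie in a bounded set, within $o(1)$ of their lifts to the tangent hyperplane. Volume is a uniformly continuous function of the vertices on bounded sets, so
\[
\eps\le\Vol(\hat\sigma)\le j(y)\Vol(\sigma)+o(\eps)\le j(y)\nu_mR^m+o(\eps).
\]
This proves \eqref{eq:local}.

Each central query is at distance at least $R$ from the earlier ones. Hence $n_\eps(y)\le\Pi\big(k(\nu_mj(y))^{1/m}+1\big)$ for all small $\eps$. The reverse Fatou lemma gives
\[
\limsup_{\eps\to0}\eps|X_\eps|\le\int_Ak^{-m}\,\Pi\big(k(\nu_mj(y))^{1/m}+1\big)\,dy.
\]
Since $j\ge1$ is bounded, the integrand converges uniformly to $\theta_m\nu_mj$ as $k\to\infty$.
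\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:jump}]
The proof of Theorem~\ref{thm:main}(a) uses the H\"older condition only on the simplices being counted. So there are $O(1/\eps)$ steps with $s_t\ge\eps$ and $\sigma_t\cap\Sigma=\emptyset$.

Consider the steps with $s_t\ge\eps$ whose simplex meets $\Sigma$. Lemma~\ref{lem:simplex}(iii) with $\alpha=0$ gives $a_1\cdots a_{m-1}\ge\kappa\eps$, where $\kappa>0$ does not depend on $\eps$. A central query of this kind has $(\kappa\eps)^{1/(m-1)}\le R\le1$ and lies within distance $R$ of $\Sigma$. Those with $R\in[\varrho,2\varrho)$ are the centers of disjoint balls of radius $\varrho/2$ in the $3\varrho$-neighborhood of $\Sigma$, so there are $O(\varrho^{1-m})$ of them. Summing over dyadic $\varrho$ gives $O(1/\eps)$.

The boundary queries have $a_{m-1}\ge\kappa\eps$ and $w\ge\kappa\eps$. Their number is $O(\eps^{-1}\log^m(1/\eps))$ by Lemma~\ref{lem:facet}, and $O(1/\eps)$ for $m=2$ by Lemma~\ref{lem:normal}.

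Suppose finally that $\Sigma$ is at distance $\eta>0$ from $\partial A$, and let $n$ be an outer unit normal at such a boundary query $x$. The function $p\mapsto n\cdot(x-p)$ is non-negative on $\sigma$. It is at least $\eta$ on $\Sigma$, and hence at some vertex of $\sigma$. Thus $|x-b|\ge\eta/(m+1)$. By Lemma~\ref{lem:simplex}(ii), these queries are $\eta/(m+1)$-separated, so their number is bounded.
\end{proof}

\subsection{The Plane}

Let $m=2$, and fix a Delaunay triangulation of a finite set $P$ with $\langle P\rangle=A$. For a point $y$ with barycentric coordinates $\beta_i$ in a triangle $\langle v_0,v_1,v_2\rangle$ containing it, set
\[
g(y)=\sum_i\beta_i|v_i-y|^2.
\]
By \eqref{eq:power}, the power function $\psi_\sigma$ of any triangle $\sigma$ satisfies $\psi_\sigma\le g$ on $A$, with equality on $\sigma$. Moreover, for every vertex, edge or triangle $\tau$ containing $y$,
\begin{equation}\label{eq:g}
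d(y,P)^2\le g(y)\le(\operatorname{diam}\tau)^2\le1.
\end{equation}

\begin{lemm}\label{lem:double}
Suppose that $P$ is a union of $k$ sets, each $\delta$-separated, and that all triangles have area at most $\eps$. Put $W=24\delta+48k\eps/\delta$. If the closed disc $\overline B(p,W)$ lies in $A$ and $g(p)\ge W^2$, then $g>2g(p)$ at some point of that disc.
\end{lemm}

\begin{proof}
Put $G=g(p)$ and $U=B(p,W/12)$, and suppose that $g\le2G$ on $\overline B(p,W)$. Let a triangle $\sigma$ contain a point $y\in U$. Moving from $y$ by $W/2$ in the direction of $c$ (in any direction if $c=y$) and evaluating $\psi_\sigma$ gives
\[
g(y)+W|c-y|-W^2/4\le2G.
\]
Since $W^2\le G$ and $R^2=g(y)+|c-y|^2$, it follows that
\[
|c-y|\le\frac{9G}{4W},\qquad R\le\frac{3G}W.
\]
Applying the first bound at $p$, with a triangle $\sigma\ni p$, we find that on $U$
\[
g\ge\psi_\sigma\ge G-2\cdot\frac{9G}{4W}\cdot\frac W{12}-\frac{W^2}{144}\ge\frac G2.
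\]
By \eqref{eq:g}, $U$ contains no vertex, and every edge or triangle that meets $U$ has diameter at least $\sqrt{G/2}>\delta$. If such a triangle has sides $l_1\ge l_2\ge l_3$, then $l_1l_2\ge l_1^2/2\ge G/4$. Its area satisfies
\[
\eps\ge\frac{l_1l_2l_3}{4R}\ge\frac{l_3W}{48},
\]
and hence $l_3<\delta/k$.

Join two points of $P$ if their distance is less than $\delta/k$, and call the connected components \emph{clusters}. A connected set of $k+1$ points would have diameter less than $\delta$ and would contain two points of the same separated set. So every cluster has at most $k$ points and diameter less than $\delta$.

It follows that each triangle meeting $U$ has its vertices in exactly two clusters, and that each edge meeting $U$ joins different clusters. Two triangles sharing such an edge therefore use the same pair of clusters. Since $U$ is connected and contains no vertex, all triangles meeting $U$ use the same pair. Thus $U$ lies within distance $\delta$ of a line. This is impossible, because its radius is at least $2\delta$.
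\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
The upper bound on $T$ follows from Theorem~\ref{thm:area}, since $\theta_2\nu_2=3/2$. In the rest of the proof, constants may depend on $A$, $P_0$, $\lambda$ and $L$.

Let $\eps$ be small and put $P=P_{T(\eps)}$. Fix a Delaunay triangulation of $P$ in which all lifted areas, and hence all areas, are below $\eps$. Every query in $P$ had score at least $\eps$. Split the boundary queries into $13$ classes, according to which of $13$ equal arcs of the unit circle contains a chosen outer normal. Note that $2\pi/13<1/2$. By Lemmas~\ref{lem:score} and~\ref{lem:normal}, each class is $\delta$-separated, where $\delta$ is a fixed multiple of $\sqrt\eps$. The same holds for the central queries, and for $P_0$ when $\eps$ is small. Lemma~\ref{lem:double} therefore applies with $k=15$ and with $W<1$ a fixed multiple of $\sqrt\eps$.

Let $i=\lceil2\log_2(1/W)\rceil$. Suppose that $p\in A$ satisfies $d(p,\partial A)\ge iW$ and $g(p)\ge W^2$. Then $i$ successive applications of the lemma give a point where $g>2^iW^2\ge1$, contradicting \eqref{eq:g}. Hence
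\begin{equation}\label{eq:inner}
g(p)<W^2\qquad\text{whenever }p\in A\text{ and }d(p,\partial A)\ge iW.
\end{equation}
Since $A$ is convex and contains a fixed disc, the rest of $A$ has area $O(iW)$ and lies within distance $O(iW)$ of the region in \eqref{eq:inner}. By \eqref{eq:g},
\[
\sup_Ad(\cdot,P)=O(iW)=O\big(\sqrt\eps\log(1/\eps)\big),\qquad\int_Ad(\cdot,P)=O(W+i^2W^2)=O(\sqrt\eps).
\]
Given a large $t$, take $\eps=C'/t$, with $C'$ chosen by Theorem~\ref{thm:halt} so that $T(\eps)\le t$. Then $P\subseteq P_t$ and $|f-\widetilde f_t|\le L\,d(\cdot,P)$. This proves both error bounds for large $t$, and enlarging $C$ covers the remaining values.

For the lower bound on $T$, let $F_\eps$ be the piecewise affine interpolant of $f$ on the triangulation of $P$. By Euler's formula there are at most $2|P|$ triangles, so
\[
2\big(|P_0|+T(\eps)\big)\,\eps\ge\int_A\sqrt{1+\lambda^2|\nabla F_\eps|^2}.
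\]
Also, $|F_\eps(y)-f(y)|\le L\sum_j\beta_j|v_j-y|\le L\sqrt{g(y)}$. By \eqref{eq:g} and \eqref{eq:inner}, $F_\eps\to f$ in $L^1(A)$. The functional $u\mapsto\int_A\sqrt{1+|\nabla u|^2}$ on Lipschitz functions is lower semicontinuous under $L^1$ convergence \citep[Chapter~14]{giusti}. Applying this to $\lambda F_\eps$ gives
\[
\liminf_{\eps\to0}2\eps\,T(\eps)\ge\Vol(\Gamma_{\lambda f}).\qedhere
\]
\end{proof}

\end{document}
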